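\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfq}{\mathsf{q}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title{Information Limits for Recovering a Hidden Community\\ with Arbitrary Edge Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A community of $K$ indices is hidden in a symmetric $n\times n$ matrix whose entries have law $P$ inside the community and law $Q$ elsewhere. Under a regularity assumption, Hajek, Wu and Xu showed that the threshold for weak recovery is $KD(P\|Q)=2\log(n/K)$. We solve the problem for \emph{all} sequences of distributions, when $K\to\infty$ and $K=o(n)$. The log likelihood ratio, in units of $\log(n/K)$, is summarized by a drift $b$ and a L\'evy measure $\nu$. A distributional fixed-point equation in $(b,\nu)$ gives the limiting conditional entropy of the community and, away from points of phase transition, the optimal number of classification errors. The threshold for weak recovery is $b=b^*(\nu)$, where $b^*$ takes every value in $[1,2]$ and equals $2$ only when $\nu=0$. In contrast, the additional condition needed for exact recovery is universal: for every $P$ and $Q$ it is a Chernoff condition, attained by a voting procedure with clipped votes.
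\end{abstract}

\section{Introduction}

Pairwise data can point to a group of objects in two ways. A noisy similarity score says a little about every pair. A rare event, such as a shared identifier, says a great deal about a few pairs. Evidence of the first kind averages out, while evidence of the second kind forms a sparse graph whose geometry matters. Both fit into the following model \cite{DM15,HWX17}.

\begin{definition}[Hidden Community Model]
The community $C^*$ is a uniformly random $K$-subset of $[n]$. Given $C^*$, the observations $A_{ij}=A_{ji}$, $i<j$, are independent, with law $P$ if $\{i,j\}\subset C^*$ and law $Q$ otherwise. The parameters $K,P,Q$ are known and may depend on $n$.
\end{definition}

Put $\Lambda=\log(n/K)$. We use two running examples.
\begin{itemize}
\item Bernoulli case: $P=\Bern(p)$ and $Q=\Bern(q)$, with any $0\le q<p\le1$.
\item Gaussian case with rare links: for constants $\lambda,w>0$,
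\[
P=\mathcal N(\mu,1)\otimes\Bern(\lambda/K),\qquad Q=\mathcal N(0,1)\otimes\Bern(\lambda e^{-w\Lambda}/K).
\]
\end{itemize}

\begin{definition}[Exact Recovery]
Exact recovery is possible if some estimator $\hat C=\hat C(A)$ has $\Prob\{\hat C=C^*\}\to1$.
\end{definition}

\begin{definition}[Partial and Weak Recovery]
With $\pi_i=\Prob\{i\in C^*\mid A\}$, let
\[
\err_n=\frac1K\min_{\hat C}\E|\hat C\triangle C^*|,\qquad \mmse_n=\frac1K\sum_{i=1}^n\E[\pi_i(1-\pi_i)],
\]
so that $\mmse_n\le\err_n\le1$. The partial recovery problem is to find their limits. Weak recovery is possible if $\err_n\to0$.
\end{definition}

Hajek, Wu and Xu \cite{HWX17} found sharp thresholds for weak and exact recovery. They assumed that the variance of the log likelihood ratio (LLR), under a range of exponential tilts, is at most a constant times the divergence. They also gave a Bernoulli example in which their divergence condition holds but isolated members prevent weak recovery. So some assumption is needed for their answer to be right, and this leads to our question: \emph{Which features of $P$ and $Q$ decide how much of the community can be recovered, when nothing is assumed about them?}

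The answer is a number $b$, which measures the diffuse evidence, together with a measure $\nu$, which describes the pairs whose LLR is of order $\Lambda$. The two interact. Strong pairs expose the densest part of the graph they form. That part supplies diffuse evidence about the other members, which lowers the density needed to expose the next part. Theorem~\ref{thm:partial} gives the outcome as a single-letter formula. Theorems~\ref{thm:weak} and~\ref{thm:exact} give the thresholds for weak and exact recovery. We do not assume finite divergences, or even absolute continuity.

\subsection{Related Work}

Sharp results for a sublinear community have so far concerned regular distributions.
\begin{itemize}
\item The thresholds of \cite{HWX17} cover Gaussian shifts and bounded LLRs. In sparse Gaussian models the error jumps from trivial to zero at the threshold \cite{BMR20,NZ20}.
\item Hou and Liu \cite{HL26} obtain the divergence threshold for many families of hidden weighted graphs, assuming that R\'enyi divergences of order near one are close to $D(P\|Q)$. They also give impossibility bounds for partial recovery.
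\item Mossel et al.\ \cite{MNSSZ23} and Lee et al.\ \cite{LPRZ25} study general planted subgraphs with $P=\Bern(1)$, and the latter determine the MMSE curve for weakly dense subgraphs. Huleihel \cite{Hul26} treats exact recovery of general subgraphs in dense Bernoulli noise.
\end{itemize}

The strong pairs lead to balanced loads, introduced by Hajek \cite{Haj90}. Anantharam and Salez \cite{AS16} proved his conjectured fixed-point formula for unweighted sparse random graphs; see \cite{LLM13} for related allocation problems with integer capacities. We need real weights and possibly infinite intensity, and prove that version in Appendix~\ref{app:load}. The use of densest subgraphs and loads to describe recoverable vertices is due to Ding and Du \cite{DD23} and Du \cite{Du25}, for matching correlated graphs. Corollary~\ref{cor:bern}(b) is an analogue of the theorem of \cite{Du25}. To our knowledge, the interaction between loads and diffuse evidence has not been studied.

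We borrow several standard devices: the planting argument \cite{AC08,MNSSZ23}, successive withholding and the single-swap converse as used in \cite{HWX17}, clipped likelihood ratios \cite{Hub65}, and lower bounds by tilting \cite{SGB67}.

\paragraph{Notation}
We write $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. An event holds w.h.p.\ if its probability tends to one, and $o_P$ refers to convergence in probability. The variable $X'$ is always an independent copy of $X$. For $R\subset C^*$, let $\partial R$ be the set of pairs in $C^*$ with at least one endpoint in $R$. For weights $w_e$ on pairs, $w(\partial R)$ is their sum over $\partial R$.

\section{Overview of Main Results}

\subsection{Background on the Truncated Divergence and a Fixed-Point Equation}

\emph{Throughout, $K\to\infty$ and $K/n\to0$.} Let $\sfp,\sfq$ be densities of $P,Q$ with respect to $P+Q$. Let $L=\log(\sfp/\sfq)\in[-\infty,\infty]$ and $L_{ij}=L(A_{ij})$. Then $\E_Pe^{-L}\le1$ and $\E_Qe^{L}\le1$. Define the truncated divergence
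\[
d_n(u)=K\,\E_P[(L/\Lambda)\wedge u],\qquad 0<u\le3.
\]
The cap $3$ is only a convenient number larger than $2$. The function $d_n$ is concave and nondecreasing, and it is nonnegative for $u\ge2/\Lambda$ by Lemma~\ref{lem:moment}. Hence every subsequence has a further subsequence along which one of the following holds.
\begin{itemize}
\item \emph{Infinite profile:} $d_n(3)\to\infty$.
\item \emph{Profile $(b,\nu)$:} for all $u\in(0,3]$,
\begin{equation}\label{eq:profile}
d_n(u)\to d(u)=b+g(u),\qquad g(u)=\int(w\wedge u)\,\nu(dw),
\end{equation}
where $b\ge0$ and $\nu$ is a measure on $(0,3]$ with $\int w\,d\nu<\infty$.
\end{itemize}
Here $b=d(0+)$, and $\nu((u,3])$ is the right derivative of $d$ at $u$. We put $d(0)=0$. We state the theorems for sequences that have a profile; any other sequence is handled by applying them to its subsequences.

Let $\{w_i\}$ be a Poisson process of intensity $\nu$. For $t\in\mathbb R$, consider the equation
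\begin{equation}\label{eq:rde}
X\overset{d}{=}\Big(t-\sum_i(w_i-X_i)_+\Big)_+,
\end{equation}
where the $X_i$ are i.i.d.\ copies of $X$, independent of $\{w_i\}$. The right side defines a monotone map $T_t$ on laws. The map is weakly continuous, since replacing $X$ by a coupled variable $\tilde X$ changes the sum by at most $\E g(|X-\tilde X|)$ in mean. So the solutions form a nonempty compact set. Define
\begin{align*}
B(X)&=\E X-\E g(X)+\tfrac12\E g(X+X'), & \phi(t)&=\max\{B(X):X\text{ solves }\eqref{eq:rde}\},\\
J(r)&=\sup_t\{tr-\phi(t)\}, & \Gamma(r)&=r-b\,(r-r^2/2)-J(r),\quad 0\le r\le1.
\end{align*}
The function $J$ depends only on $\nu$. It is continuous and nonnegative, with $J(0)=0$ (Section~\ref{sec:prelim}). The three terms of $\Gamma$ describe what happens when a fraction $r$ of the members is replaced by outsiders: entropy is gained, diffuse evidence is lost, and strong evidence is lost.

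\subsection{Partial and Weak Recovery}

Let $W_{ij}=(L_{ij}/\Lambda)\wedge3$, and let $W(C)$ be the sum of $W_{ij}$ over the pairs in $C$. Our estimator is
\begin{equation}\label{eq:est}
\hat C\in\arg\max_{|C|\le K}\big\{W(C)-(1+\Lambda^{-1/2})|C|\big\}.
\end{equation}

\begin{theorem}\label{thm:partial}
Suppose the profile is $(b,\nu)$. Let $h=\max_{[0,1]}\Gamma$, and let $r_-$ and $r_+$ be the smallest and largest maximizers. Then
\begin{equation}\label{eq:error}
r_-\le\liminf\mmse_n\le\limsup\err_n\le r_+,
\end{equation}
and the estimator \eqref{eq:est} attains the upper bound. Moreover,
\begin{equation}\label{eq:entropy}
\lim_{n\to\infty}\frac{H(C^*\mid A)}{K\Lambda}=h=\max_X\Big\{\E X-\E d(X)+\frac12\E d(X+X')\Big\},
\end{equation}
where the maximum is over the solutions of
\begin{equation}\label{eq:full}
X\overset{d}{=}\Big(1-b\,\Prob\{X=0\}-\sum_i(w_i-X_i)_+\Big)_+.
\end{equation}
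If $r_-=r_+$, then $\mmse_n$ and $\err_n$ converge to $\Prob\{X>0\}$ for any maximizing $X$. For each $\nu$, this is the case for all but countably many $b$.
\end{theorem}

\begin{theorem}\label{thm:weak}
Let
\[
b^*(\nu)=\sup_{0<r\le1}\frac{r-J(r)}{r-r^2/2}.
\]
If the profile is infinite or $b>b^*(\nu)$, then \eqref{eq:est} and the maximum likelihood estimator (MLE) both achieve weak recovery. If $b<b^*(\nu)$, weak recovery is impossible.

Furthermore, $1\le b^*(\nu)\le2$, every value in $[1,2]$ occurs, and $b^*(\nu)=2$ if and only if $\nu=0$.
\end{theorem}

\begin{remark}
Suppose $KD(P\|Q)/\Lambda\to b$ and $\mathrm{var}_P(L)=O(D(P\|Q))$, as in \cite{HWX17}. Then $K\E_P(L/\Lambda-u)_+\le K\E_PL^2/(4u\Lambda^2)\to0$, so the profile is $(b,0)$. Equation \eqref{eq:full} has the solution $X=1$, of value $1-b/2$, and for $b\ge1$ the solution $X=0$, of value $0$. This gives back the threshold $b=2$.
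\end{remark}

\begin{remark}
When the divergence is inflated by rare large values of $L$, a natural guess is to discard them and ask for $b>2$. By Theorem~\ref{thm:weak}, this gives the wrong threshold whenever $\nu\ne0$. Strong pairs with a finite profile never yield weak recovery on their own, but they can replace up to half of the diffuse evidence.
\end{remark}

\begin{corollary}[Bernoulli case]\label{cor:bern}
\emph{(a)} Weak recovery is possible if $Kp\to\infty$ and $\liminf KD(P\|Q)/\Lambda>2$. If it is possible, then $Kp\to\infty$ and $\liminf KD(P\|Q)/\Lambda\ge2$.

\emph{(b)} Suppose $Kp\to\lambda\in(0,\infty)$ and $(\Lambda^{-1}\log\frac pq)\wedge3\to w>0$. Let $\ell_\lambda$ have the limiting load distribution of the Erd\H os--R\'enyi graph of mean degree $\lambda$ \cite{AS16}. If $\Prob\{w\ell_\lambda=1\}=0$, then $\mmse_n$ and $\err_n$ converge to $\Prob\{w\ell_\lambda<1\}$.
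\end{corollary}

\begin{corollary}[Gaussian case with rare links]\label{cor:gauss}
Let $w\ge2$ and $K\mu^2/(2\Lambda)\to b\in(0,\infty)$. If $b>2/(2-e^{-\lambda})$, then $\err_n\to0$. If $b<2/(2-e^{-\lambda})$, then $\err_n\to e^{-\lambda}$.
\end{corollary}

Appendix~\ref{app:cor} proves the corollaries and shows that every pair $(b,\nu)$ is the profile of some model.

\subsection{Exact Recovery}

For $0<s<1$, let $\kappa(s)=-\log\int\sfp^{1-s}\sfq^s$, which is concave and nonnegative. Define
\[
N(s)=s\log n+(1-s)\log K=\log K+s\Lambda,\qquad \rho_n=\sup_{0<s<1}\frac{K\kappa(s)}{N(s)}.
\]

\begin{theorem}\label{thm:exact}
Suppose the profile is infinite or $b>b^*(\nu)$. If $\liminf\rho_n>1$, then the MLE achieves exact recovery.

Conversely, suppose exact recovery is possible. Then the profile is infinite or $b\ge b^*(\nu)$, and in either case $\liminf\rho_n\ge1$.
\end{theorem}

\begin{remark}
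For fixed $n$, the inequality $\rho_n>1$ is a rearrangement of the voting condition of \cite{HWX17}, with the tilt restricted to $(0,1)$. That condition thus survives for all $P$ and $Q$, provided its slack is measured by $\rho_n$. The normalization matters. Take $p=a(\log K)/K$, $q=pK/n$ and $K=n^{o(1)}$. The ratio used in \cite{HWX17} tends to $1$ for every $a>0$, whereas $\rho_n\to a$.
\end{remark}

We do not decide what happens exactly at the thresholds, and we make no claim that \eqref{eq:est} can be computed efficiently.

Section~\ref{sec:prelim} analyzes the LLRs inside the community. Section~\ref{sec:weak} proves Theorems~\ref{thm:partial} and~\ref{thm:weak}. Section~\ref{sec:exact} proves Theorem~\ref{thm:exact} and gives the voting procedure.

\section{On the Evidence Inside the Community}\label{sec:prelim}

The following inequality holds for all $P$ and $Q$ and takes the place of a regularity assumption.

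\begin{lemma}\label{lem:moment}
Let $u\Lambda\ge2$, $U=(L/\Lambda)\wedge u$ and $0\le\alpha\le\min\{1/u,\Lambda/3\}$. Then $\E_P[U^2e^{\alpha|U|}]\le6u\,\E_PU$.
\end{lemma}

\begin{proof}
Let $M=u\Lambda$. For $x\in(-\infty,\infty]$ and $y=x\wedge M$, we claim that
\[
y^2e^{\alpha|y|/\Lambda}\le6M(y-1+e^{-x}).
\]
For $x\le0$, use $x-1+e^{-x}=x^2\int_0^1(1-v)e^{v|x|}dv\ge\frac12x^2e^{|x|/3}$. For $x>0$, the left side is at most $ey^2$. If $x\le M$, use $x-1+e^{-x}\ge x^2/(2+x)\ge x^2/(2M)$. If $x>M$, use $M-1\ge M/2$. Now put $x=L$, take expectations, and recall that $\E_Pe^{-L}\le1$.
\end{proof}

The strong pairs are modeled by a graph $G_K$ on the $K$ members. Its pairs have i.i.d.\ weights $w_e\in[0,3]$ with $\Prob\{w_e>u\}=1\wedge(\nu((u,3])/K)$. Pairs of positive weight are called edges. Let
\[
M_t=\max_R\{t|R|-w(\partial R)\}.
\]
An \emph{allocation} splits each weight as $w_{uv}=\theta_{uv}+\theta_{vu}$ with nonnegative parts, and gives $u$ the \emph{load} $\ell(u)=\sum_v\theta_{uv}$. It is \emph{balanced} if $\theta_{uv}>0$ implies $\ell(u)\le\ell(v)$. Any minimizer of $\sum_u\ell(u)^2$ is balanced. For a balanced allocation, $w(\partial R)\ge\sum_{u\in R}\ell(u)$, with equality for $R_t=\{u:\ell(u)<t\}$. Hence
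\begin{equation}\label{eq:dual}
M_t=t|R_t|-w(\partial R_t)=\sum_u(t-\ell(u))_+.
\end{equation}

\begin{lemma}[Weighted loads]\label{lem:load}
For every $t$, $M_t/K\to\phi(t)$ in probability. If $X$ solves \eqref{eq:rde} and $r=\Prob\{X>0\}$, then
\begin{equation}\label{eq:subgrad}
J(r)\le tr-B(X).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:load}. It follows that $\phi$ is convex and $(t-\frac12\int w\,d\nu)_+\le\phi(t)\le t_+$. So $J$ is nonnegative and finite on $[0,1]$, with $J(0)=0$. Being convex and lower semicontinuous, it is continuous there.

The recovery problem will be reduced to the random set function
\[
f(R)=|R|-W(\partial R),\qquad R\subset C^*.
\]
We will use the following identity, valid for $t=1-b+br$ and any $r'$:
\begin{equation}\label{eq:square}
r'-b(r'-r'^2/2)=tr'-br^2/2+b(r'-r)^2/2.
\end{equation}

\begin{lemma}\label{lem:land}
Suppose the profile is $(b,\nu)$. The data can be coupled with $G_K$ so that, uniformly over $R\subset C^*$ and with $r=|R|/K$,
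\begin{align}
W(\partial R)&=bK(r-r^2/2)+w(\partial R)+o_P(K),\label{eq:split}\\
f(R)&\le K\Gamma(r)+o_P(K).\label{eq:fupper}
\end{align}
Moreover,
\begin{equation}\label{eq:flower}
\max_Rf(R)\ge\max_R\{|R|-L(\partial R)/\Lambda\}\ge Kh-o_P(K).
\end{equation}
\end{lemma}

\begin{proof}
Realize $W_e$ and $w_e$ as nondecreasing functions of one uniform variable, independently for each pair $e$ in $C^*$. Let $\eps\in(0,1)$ be a non-atom of $\nu$, and put $m_\eps=\int_{(0,\eps]}w\,d\nu$. Write $W_e=V_e+Z_e$ with $V_e=W_e\ind\{W_e\le\eps\}$.

Convergent concave functions have convergent derivatives wherever the limit is differentiable. Thus $K\Prob\{W_e>u\}\to\nu((u,3])$ at non-atoms $u\in(0,3)$. It follows that
\[
K\E V_e=d_n(\eps)-\eps K\Prob\{W_e>\eps\}\to b+m_\eps
\]
and, by dominated convergence,
\begin{equation}\label{eq:couple}
K\E|Z_e-w_e|=\int_0^3\big|K\Prob\{Z_e>u\}-K\Prob\{w_e>u\}\big|\,du\to m_\eps.
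\end{equation}
Apply Lemma~\ref{lem:moment} with $u=\eps$ and $\alpha=\eps^{-1/2}$. Since $e^y\le1+y+y^2e^{|y|}/2$, we get $\log\E e^{\pm\alpha(V_e-\E V_e)}\le3d_n(3)/K$. Therefore, for each $R$,
\[
\Prob\big\{|V(\partial R)-\E V(\partial R)|>\sqrt\eps\,(1+2d_n(3))K\big\}\le2e^{-K}.
\]
Take a union bound over the $2^K$ sets, use $|\partial R|=K^2(r-r^2/2)+O(K)$, and let $\eps\to0$. This proves \eqref{eq:split}.

For every $t$, $w(\partial R)\ge t|R|-M_t$. By compactness, finitely many of the functions $r\mapsto tr-\phi(t)$ suffice to approximate $J$ uniformly to any given accuracy. So \eqref{eq:fupper} follows from \eqref{eq:split} and Lemma~\ref{lem:load}.

The first inequality of \eqref{eq:flower} holds because $W\le L/\Lambda$. For the second, let $r$ maximize $\Gamma$ and put $t=1-b+br\le1$. The weight of a pair in $\partial R_t$ is allocated entirely to vertices of load less than $1$, so it is less than $2$. By \eqref{eq:couple}, only $o_P(K)$ such pairs have $W_e=3$. Delete their endpoints from $R_t$ to obtain $R$. Then $L(\partial R)=\Lambda W(\partial R)$. By \eqref{eq:split}, \eqref{eq:square} and \eqref{eq:dual},
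\[
f(R)\ge t|R|-w(\partial R)-Kbr^2/2-o_P(K)\ge K\big(\phi(t)-br^2/2\big)-o_P(K).
\]
Finally, $\phi(t)-br^2/2\ge tr-J(r)-br^2/2=\Gamma(r)$.
\end{proof}

\begin{lemma}\label{lem:inf}
Suppose the profile is infinite, and fix $\eta>0$. W.h.p., $f(R)\le f(R_0)-K$ for all $R_0\subset R\subset C^*$ with $|R\setminus R_0|\ge\eta K$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:moment} with $u=3$ gives $\E e^{-W_e/18}\le1-d_n(3)/(36K)$. The set $\partial R\setminus\partial R_0$ has at least $\eta^2K^2/3$ pairs for large $K$. The sum of $W_e$ over it is therefore below $2K$ with probability at most $\exp(K/9-\eta^2Kd_n(3)/108)$. There are at most $3^K$ choices of $(R_0,R)$.
\end{proof}

\section{Partial and Weak Recovery for Arbitrary $P$ and $Q$}\label{sec:weak}

\subsection{Proof of Theorem~\ref{thm:partial}}

For $S\subset C^*$ and $T\subset[n]\setminus C^*$, let $L(T,S)$ be the sum of $L_e$ over the pairs in $S\cup T$ that meet $T$. Let $\mathcal E$ be the event that
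\begin{equation}\label{eq:first}
\sum_{T:|T|=k}e^{L(T,S)}\le e^{k\Lambda+3K}\qquad\text{for all }S\subset C^*\text{ and }0\le k\le K.
\end{equation}
The left side has mean at most $\binom nk\le e^{k\Lambda}(eK/k)^k\le e^{k\Lambda+K}$. Hence $\Prob(\mathcal E^c)\le(K+1)2^Ke^{-2K}\to0$.

\paragraph{Sufficiency}
We allow a withheld set $V$, for use in Section~\ref{sec:exact}.

\begin{lemma}\label{lem:est}
Let $\hat C$ be a maximizer in \eqref{eq:est} among the subsets of $[n]\setminus V$. On $\mathcal E$, for large $n$,
\[
|\hat C\setminus C^*|\le\frac{3K}{\sqrt\Lambda},\qquad f(C^*\setminus\hat C)\ge\max_{R\supset C^*\cap V}f(R)-\frac{4K}{\sqrt\Lambda}.
\]
\end{lemma}

\begin{proof}
Let $\Psi$ be the objective in \eqref{eq:est}, and let $S=\hat C\cap C^*$ and $T=\hat C\setminus C^*$. By \eqref{eq:first},
\[
\Psi(\hat C)\le\Psi(S)-|T|/\sqrt\Lambda+3K/\Lambda.
\]
Also $\Psi(\hat C)\ge\Psi(S')$ for every $S'\subset C^*\setminus V$. Taking $S'=S$ gives the first claim. The second follows from $W(S')-|S'|=W(C^*)-K+f(C^*\setminus S')$.
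\end{proof}

Take $V=\emptyset$. Lemmas~\ref{lem:land} and~\ref{lem:est} give $\Gamma(|C^*\setminus\hat C|/K)\ge h-o_P(1)$. By continuity of $\Gamma$, $|\hat C\triangle C^*|/K\le r_++o_P(1)$. This ratio is at most $2$, so the upper bound in \eqref{eq:error} follows.

\paragraph{Necessity}
Let $\pi$ be the posterior law of $C^*$. For any $S\subset[n]$, let $\sfp_S$ be the density of a matrix whose community is $S$. For $|S|\le K$, let $\bar\sfp_S$ be the average of $\sfp_C$ over the $K$-sets $C\supset S$. This is the density of $A$ given $S\subset C^*$. Hence
\[
\Prob\{\bar\sfp_S(A)<e^{-K}\sfp_S(A)\mid S\subset C^*\}\le e^{-K}.
\]
The expected number of sets $S\subset C^*$ for which this inequality holds is at most $2^Ke^{-K}$, so w.h.p.\ there are none. In that case, for every $R\subset C^*$, with $S=C^*\setminus R$,
\[
\frac1{\pi(C^*)}\ge\binom{n-K+|R|}{|R|}\frac{\bar\sfp_S(A)}{\sfp_{C^*}(A)}\ge\exp\big(|R|\Lambda-L(\partial R)-K\big).
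\]
In the other direction, on $\mathcal E$,
\begin{equation}\label{eq:post}
\frac{\pi\{C:C^*\setminus C=R\}}{\pi(C^*)}=\sum_{T:|T|=|R|}e^{L(T,S)-L(\partial R)}\le e^{\Lambda f(R)+3K}.
\end{equation}
These expressions are well defined, because almost surely $L(T,S)<\infty$ and $L(\partial R)>-\infty$.

Sum \eqref{eq:post} over $R$ and apply Lemma~\ref{lem:land} to both bounds. We obtain $-\log\pi(C^*)=K\Lambda(h+o_P(1))$. Since $\Prob\{\pi(C^*)\le e^{-y}/\binom nK\}\le e^{-y}$, the variables $-\log\pi(C^*)/(K\Lambda)$ are uniformly integrable. This proves the first equality in \eqref{eq:entropy}.

For $\eta>0$, the same bounds show that the sets $C$ with $\Gamma(|C^*\setminus C|/K)\le h-\eta$ have posterior mass at most $e^{-K\Lambda(\eta-o_P(1))}$. So a posterior sample $C$ satisfies $|C^*\setminus C|/K\ge r_--o_P(1)$. As $\mmse_n=\E|C^*\setminus C|/K$, the lower bound in \eqref{eq:error} follows.

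\paragraph{The fixed-point formula}
Let $X$ solve \eqref{eq:full} and let $r=\Prob\{X>0\}$. Then $X$ solves \eqref{eq:rde} with $t=1-b+br$. Its value in \eqref{eq:entropy} is
\[
B(X)-br+\tfrac b2(2r-r^2)=B(X)-br^2/2\le\Gamma(r),
\]
by \eqref{eq:subgrad}. Conversely, let $r$ maximize $\Gamma$ and put $t=1-b+br$. Let $X$ attain $\phi(t)$, and put $r'=\Prob\{X>0\}$. By \eqref{eq:subgrad} and \eqref{eq:square},
\[
h=\Gamma(r)\le\phi(t)-br^2/2\le\Gamma(r')-b(r'-r)^2/2.
\]
Thus $br'=br$, so $X$ solves \eqref{eq:full} and has value $h$. This proves \eqref{eq:entropy}. It also shows that $\Prob\{X>0\}$ maximizes $\Gamma$ for every maximizing $X$.

For fixed $\nu$, $h$ is a convex function of $b$, and each maximizer $r$ gives it the subgradient $-(r-r^2/2)$. So $r_-=r_+$ wherever $h$ is differentiable. \qed

\subsection{Proof of Theorem~\ref{thm:weak}}

If $b<b^*$, then $h>0=\Gamma(0)$. Hence $r_->0$, and weak recovery is impossible.

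If $b>b^*$, then $\Gamma<0$ on $(0,1]$. By \eqref{eq:fupper}, any $R$ with $f(R)\ge-4K/\sqrt\Lambda$ has $|R|=o_P(K)$. The same holds for an infinite profile, by Lemma~\ref{lem:inf} with $R_0=\emptyset$. Lemma~\ref{lem:est} now shows that \eqref{eq:est} achieves weak recovery. So does the MLE: its posterior mass is at least $\pi(C^*)$, so by \eqref{eq:post} the set $R$ that it misses has $f(R)\ge-3K/\Lambda$ on $\mathcal E$.

Since $J\ge0$, we have $b^*\le2$. If $\nu=0$, then $J=0$ and $b^*=2$. If $\nu\ne0$, take $t>0$ with $\nu((t,3])>0$. Every solution of \eqref{eq:rde} then has $\E X<t$, and $B(X)\le\E X$ because $g$ is subadditive. So $J(1)>0$. The ratio defining $b^*$ is thus bounded away from $2$ near $r=1$, and elsewhere it is at most $1/(1-r/2)$. Hence $b^*<2$.

For any $t>0$, let $X$ attain $\phi(t)$. Then $r=\Prob\{X>0\}\ge\Prob\{\sum_iw_i<t\}>0$, and $J(r)\le tr$ by \eqref{eq:subgrad}. So $b^*\ge1-t$ for all $t>0$, and $b^*\ge1$.

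Suppose $\nu$ has mass $\lambda$ and is supported on $[2,3]$. For $0\le t\le1$, the only solution of \eqref{eq:rde} equals $t$ when the Poisson process is empty and $0$ otherwise. Since $g$ is linear on $[0,2]$, $\phi(t)=te^{-\lambda}$. By convexity of $\phi$,
\begin{equation}\label{eq:example}
J(r)\ge(r-e^{-\lambda})_+,\quad\text{with equality for }r\le e^{-\lambda}.
\end{equation}
This gives $b^*=2/(2-e^{-\lambda})$, which covers $(1,2)$.

Finally, let $\nu(dw)=dw/w$ on $(0,2]$. Then $\frac12\max_iw_i$ is uniform on $[0,1]$. From $w(\partial R)\ge\frac12\sum_{u\in R}\max_vw_{uv}$ we get $\phi(t)\le t^2/2$ for $0\le t\le1$. So $J(r)\ge r^2/2$ and $b^*=1$. \qed

\section{Exact Recovery for Arbitrary $P$ and $Q$}\label{sec:exact}

\subsection{The Sufficient Condition and Clipped Voting}

The procedure of \cite{HWX17} sums raw LLRs over a preliminary estimate. For general distributions this is fragile. In the planted clique model with $q=1/2$, one wrong index in the estimate gives about half of the withheld members the score $-\infty$. We clip the votes from below.

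If $P$ and $Q$ are mutually singular, $C^*$ can be read off from $A$, so assume that $\kappa$ is finite. Suppose $\liminf\rho_n>1$. By concavity, $\kappa((1-\gamma)s)\ge(1-\gamma)\kappa(s)$, and $N$ is increasing. So there are a constant $\gamma\in(0,1/4)$ and $s=s_n\in(0,1-\gamma]$ such that, for large $n$,
\begin{equation}\label{eq:slack}
N(s)\le(1-4\gamma)K\kappa(s).
\end{equation}
In this subsection we write $\kappa=\kappa(s)$. Note that $K\kappa\to\infty$. Put
\[
\Delta=\frac{\kappa+\log(12/\gamma^3)}{\gamma},\qquad\tilde L=\max\{L,-\Delta\},\qquad\tau=\Lambda+\frac{\gamma K\kappa}{s}.
\]

\begin{algorithm}[ht]
\caption{Weak recovery followed by clipped voting}\label{alg:vote}
\begin{algorithmic}[1]
\STATE Fix $\delta\le\gamma$ with $1/\delta\in\mathbb N$. Split $[n]$ into fixed sets $V_1,\dots,V_{1/\delta}$ of size $\delta n+O(1)$.
\STATE For each $k$, compute an estimate $\hat C_k\subset[n]\setminus V_k$ from the entries with both indices outside $V_k$.
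\STATE For each $k$, accept $i\in V_k$ if $\sum_{j\in\hat C_k}\tilde L_{ij}\ge\tau$. Output all accepted indices.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:vote}
Suppose $\liminf\rho_n>1$ and $|\hat C_k\triangle(C^*\setminus V_k)|=o_P(K)$ for each $k$. Then Algorithm~\ref{alg:vote} outputs $C^*$ w.h.p.
\end{theorem}

The last step takes $O(nK)$ operations. Its analysis rests on the following lemma.

\begin{lemma}\label{lem:clip}
There is a constant $c$, depending only on $\gamma$, such that
\[
\E_Pe^{-s\tilde L}\le e^{-\kappa},\qquad\E_Qe^{(1-s)\tilde L}\le e^{-\kappa+\gamma^2\kappa/(2s)},\qquad\E_Qe^{-s\tilde L}\le e^{c\kappa}.
\]
\end{lemma}

\begin{proof}
The first bound follows from $\tilde L\ge L$. Let $F(z)=(1-s)z+s-z^{1-s}\ge0$. Then
\begin{equation}\label{eq:hell}
\E_QF(e^L)+(1-s)P\{L=\infty\}=1-e^{-\kappa}\le\kappa.
\end{equation}
We have $F(1)=F'(1)=0$ and $F''(z)=s(1-s)z^{-1-s}$. Hence $F(z)\ge s\gamma/6$ for $z\le1/e$, and $Q\{L<-\Delta\}\le6\kappa/(s\gamma)$. The second bound follows from
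\[
\E_Qe^{(1-s)\tilde L}\le e^{-\kappa}+e^{-\gamma\Delta}Q\{L<-\Delta\}\le e^{-\kappa}\big(1+\gamma^2\kappa/(2s)\big).
\]
If $\kappa\ge1$, the third bound follows from $e^{-s\tilde L}\le e^\Delta$. If $\kappa<1$, then $\Delta$ is bounded in terms of $\gamma$. The function $F_1(z)=z^{-s}-1+s(z-1)$ satisfies $F_1(1)=F_1'(1)=0$, and $F_1''\le(2e^\Delta/\gamma)F''$ on $[e^{-\Delta},\infty)$. Also $F(e^{\tilde L})\le F(e^L)$. By \eqref{eq:hell},
\[
\E_Qe^{-s\tilde L}-1\le\E_QF_1(e^{\tilde L})+sP\{L=\infty\}\le2e^\Delta\kappa/\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
Fix $k$. Since $|C^*\cap V_k|=\delta K+o_P(K)$, w.h.p.\ $\hat C_k$ contains at least $(1-2\gamma)K$ members and $o(K)$ other indices. Condition on such a pair $(C^*,\hat C_k)$. The entries between $V_k$ and $\hat C_k$ are still independent, with their original laws. Apply the Chernoff bound with Lemma~\ref{lem:clip} and \eqref{eq:slack}. The expected number of rejected members in $V_k$ is at most
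\[
K\exp\big(s\tau-(1-2\gamma)K\kappa+o(K\kappa)\big)\le e^{-(\gamma-o(1))K\kappa}.
\]
As $|\hat C_k|\le2K$ and $ne^{-(1-s)\Lambda}=e^{N(s)}$, the expected number of accepted outsiders in $V_k$ is at most
\[
n\exp\big(-(1-s)\tau-(1-2\gamma)K\kappa+\gamma^2K\kappa/s\big)\le e^{-2\gamma K\kappa}.
\]
Both bounds tend to zero.
\end{proof}

\begin{proof}[Proof of the sufficiency part of Theorem~\ref{thm:exact}]
The MLE maximizes the probability of exact recovery, so it is enough to verify the hypothesis of Theorem~\ref{thm:vote}. Let $\hat C_k$ be the estimator of Lemma~\ref{lem:est} with $V=V_k$. Put $R_0=C^*\cap V_k$ and $R=C^*\setminus\hat C_k\supset R_0$. By that lemma, $|\hat C_k\setminus C^*|=o_P(K)$ and $f(R)\ge f(R_0)-o_P(K)$. It remains to show that $|R\setminus R_0|=o_P(K)$.

For an infinite profile this follows from Lemma~\ref{lem:inf}. Otherwise $b>b^*\ge1$. Choose $r_0>0$ with $b(1-r_0)>1$, and then $\delta$ so small that $\max_{[r_0,1]}\Gamma<-\delta d(3)$. By Chebyshev's inequality and Lemma~\ref{lem:moment}, $W(\partial R_0)\le\delta d(3)K+o_P(K)$. Thus $f(R)\ge-\delta d(3)K-o_P(K)$, and \eqref{eq:fupper} shows that $|R|<r_0K$ w.h.p. Since the weights $w_e$ are nonnegative, \eqref{eq:split} then gives
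\[
f(R)-f(R_0)\le-\big(b(1-r_0)-1\big)|R\setminus R_0|+o_P(K).
\]
Hence $|R\setminus R_0|=o_P(K)$.
\end{proof}

\subsection{The Necessary Condition}

Let $m=K-1$, and let $Y$ be a sum of $m$ i.i.d.\ copies of $L$. The next lemma shows that the Chernoff bound is accurate enough for every $P$ and $Q$.

\begin{lemma}\label{lem:tilt}
If $\limsup\rho_n<1$, there are real numbers $y_n$ such that $K\,P\{Y\le y_n\}\to\infty$ and $n\,Q\{Y\ge y_n\}\to\infty$.
\end{lemma}

\begin{proof}
Let $\psi=m\kappa$. Choose $\gamma\in(0,1/5)$ such that $\psi\le(1-5\gamma)N$ on $(0,1)$ for large $n$. Let $P_s$ be the law under which the observations are i.i.d.\ with density proportional to $\sfp^{1-s}\sfq^s$. Then $\E_sY=\psi'(s)$, and on $\{|Y|<\infty\}$,
\begin{equation}\label{eq:tilt}
K\,dP^{\otimes m}=e^{N(s)-\psi(s)+s(Y-\Lambda)}dP_s,\qquad n\,dQ^{\otimes m}=e^{N(s)-\psi(s)-(1-s)(Y-\Lambda)}dP_s.
\end{equation}
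Let $s_0=\gamma\log K/\log n$, and let $s$ maximize $\psi(s)-s(\Lambda-\gamma\log n)$ over $[s_0,1-\gamma]$. Write $N=N(s)$ and $a=s\wedge(1-s)$.

H\"older's inequality gives $\E_s\cosh(aL)\le e^{\kappa(s)}$. Since $\cosh\sqrt x$ is convex,
\[
a(\E_sL^2)^{1/2}\le\operatorname{arccosh}e^{\kappa(s)}\le\kappa(s)+\sqrt{2\kappa(s)}.
\]
The standard deviation of $Y$ under $P_s$ is therefore at most $(N/\sqrt m+\sqrt{2N})/a$. This is $o(\log n)$, because $N\to\infty$ and $N/a\le2\gamma^{-1}\log n$. So the event $\mathcal A=\{|Y-\psi'(s)|\le\gamma\log n\}$ has $P_s(\mathcal A)\to1$.

As $\psi$ is concave and $0\le\psi\le\log n$, we have $-\log n/(1-s)\le\psi'(s)\le\log n/s$. Combine this with the first-order condition for $s$. On $\mathcal A$, the ratio $(Y-\Lambda)/\log n$ lies in
\[
[-2\gamma,0]\ \text{ if }s_0<s<1-\gamma,\qquad[-4,0]\ \text{ if }s=s_0,\qquad[-2\gamma,3]\ \text{ if }s=1-\gamma.
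\]
Since $N\ge\max\{s\log n,\log K\}$, in each case $s(Y-\Lambda)\ge-4\gamma N$ and $(1-s)(Y-\Lambda)\le4\gamma N$. So both exponentials in \eqref{eq:tilt} are at least $e^{\gamma N}\ge K^\gamma$ on $\mathcal A$. Take $y_n$ to be a median of $Y$ under $P_s$.
\end{proof}

\begin{proof}[Proof of the necessity part of Theorem~\ref{thm:exact}]
Exact recovery implies weak recovery, so the condition on the profile follows from Theorem~\ref{thm:weak}. Suppose $\liminf\rho_n<1$, and pass to a subsequence on which Lemma~\ref{lem:tilt} applies.

Let $Z$ count the members $i$ with $\sum_{j\in C^*\setminus\{i\}}L_{ij}\le y_n$, and let $\alpha=P\{Y\le y_n\}$. Then $\E Z=K\alpha\to\infty$. Any two of these sums share exactly one term. So the covariance of their indicators is the variance of the conditional probability of $\{Y\le y_n\}$ given one term of $Y$. After centering, these $m$ conditional probabilities are projections of one indicator onto orthogonal subspaces. Each therefore has variance at most $\alpha/m$. Hence $\mathrm{var}(Z)\le2K\alpha$, and $Z\ge1$ w.h.p.

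Select such a member $i$ using only the entries inside $C^*$. The number of outsiders $v$ with $\sum_{j\in C^*\setminus\{i\}}L_{vj}\ge y_n$ is binomial, with mean $(n-K)Q\{Y\ge y_n\}\to\infty$. Exchanging $i$ for any of them does not decrease the likelihood. Thus $\pi(C^*)\to0$ in probability. The success probability of any estimator is at most
\[
\E\max_C\pi(C)\le\Big(\E\sum_C\pi(C)^2\Big)^{1/2}=\big(\E\pi(C^*)\big)^{1/2}\to0.\qedhere
\]
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:load}}\label{app:load}

The variable $M_t$ is $1$-Lipschitz in each weight, and $\E w_e^2=O(1/K)$. The Efron--Stein inequality gives $\mathrm{var}(M_t)=O(K)$. It therefore suffices to prove, for every solution $X$ of \eqref{eq:rde} and every $t'$, that
\begin{align}
\liminf\E M_{t'}/K&\ge B(X)+(t'-t)\Prob\{X>0\},\label{eq:lb}\\
\limsup\E M_t/K&\le\phi(t).\label{eq:ub}
\end{align}
For $x,x'\ge0$, let $\chi_w(x,x')=x\wedge w+x'\wedge w-(x+x')\wedge w$. Then $B(X)=\E X-\frac12\int\E\chi_w(X,X')\,\nu(dw)$, and
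\begin{equation}\label{eq:chi}
\chi_w(x,x')=\big[w-(w-x)_+-(w-x')_+\big]\ind\{x+x'\ge w\}\le(x+x'-w)_+.
\end{equation}
The bracket vanishes when $x+x'=w$.

\subsection{The Lower Bound}

The Mecke formula for Poisson processes, applied to \eqref{eq:rde}, gives
\[
\E X=t\,\Prob\{X>0\}-\int\E\big[(w-X')_+\ind\{X+X'>w\}\big]\,\nu(dw).
\]
Symmetrizing in $(X,X')$ and using \eqref{eq:chi}, we obtain
\begin{equation}\label{eq:B2}
B(X)=t\,\Prob\{X>0\}-\frac12\int w\,\Prob\{X+X'>w\}\,\nu(dw).
\end{equation}
We construct a set $R$ that realizes this value.

Consider the random tree in which the weights of the edges from each vertex to its children form an independent Poisson process of intensity $\nu$. By Kolmogorov's extension theorem, its vertices carry variables $X_v\overset d=X$ that satisfy the recursion in \eqref{eq:rde} at every vertex. The decorated subtrees below the root $o$ are i.i.d.\ copies of the whole, independent of the weights at $o$. This is the recursive tree process of \cite{AB05}.

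Fix $\eps>0$ and call an edge heavy if its weight exceeds $\eps$. Let $\mathcal T$ be the component of $o$ formed by heavy edges. Let $a(\mathcal T)=\Prob\{X_o>0\mid\mathcal T\}$, and let $a_k$ be the conditional probability given only $k$ generations of $\mathcal T$. Then $a_k\to a$ almost surely.

Join the roots $o,o'$ of two independent decorated trees by an edge whose weight $w$ has intensity $\nu$ on $(\eps,3]$. Root the result at $o$. By the Mecke formula, it is the original tree biased by the number of heavy edges at the root, with one such edge marked uniformly. This bias preserves null sets, and it preserves the conditional law of the root variable given the heavy tree. The root variable is now $(X_o-(w-X_{o'})_+)_+$, which is positive only if $X_o+X_{o'}>w$. So the value of $a$ at $o$ is at most the conditional probability of $\{X_o+X_{o'}>w\}$ given the joined heavy tree. By symmetry, the same bound holds for the value $a'$ obtained by rooting at $o'$. Hence
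\begin{equation}\label{eq:palm}
\lim_{k\to\infty}\int_{w>\eps}w\,\E\max\{a_k,a_k'\}\,\nu(dw)\le\int w\,\Prob\{X+X'>w\}\,\nu(dw).
\end{equation}

The heavy edges of $G_K$ form a sparse Erd\H os--R\'enyi graph with i.i.d.\ weights. Its neighborhoods of fixed radius around a vertex or an edge converge in total variation to those of the trees above. Evaluate $a_k$ at each vertex $v$, using $0$ if the neighborhood is not a tree. Let $R=\{v:a_k(v)>U\}$ for a single uniform variable $U$. Then $\E|R|/K\to\Prob\{X>0\}$, and
\[
\limsup_{K\to\infty}\frac{\E w(\partial R)}K\le\frac12\int_{w>\eps}w\,\E\max\{a_k,a_k'\}\,\nu(dw)+\frac12\int_{w\le\eps}w\,\nu(dw).
\]
Let $k\to\infty$ and then $\eps\to0$. With \eqref{eq:palm} and \eqref{eq:B2}, this proves \eqref{eq:lb}.

\subsection{The Upper Bound}

We allow baseloads $\beta_u\ge0$, so that $\ell(u)=\beta_u+\sum_v\theta_{uv}$. Balanced allocations are defined as before.

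\begin{lemma}\label{lem:pert}
On a finite weighted graph, let $\ell,\ell'$ be balanced loads for baseloads $\beta\le\beta'$ that agree outside a set $U$. Then, for every $v$,
\[
0\le\ell'(v)-\ell(v)\le\frac{\|\beta'-\beta\|_1}{1+\mathrm{dist}(v,U)}.
\]
In particular, balanced loads are unique.
\end{lemma}

\begin{proof}
Let $D=\ell'-\ell$. Draw an arc $u\to z$ if $\theta'_{zu}>\theta_{zu}$. Then $\theta_{uz}>0$ and $\theta'_{zu}>0$, so $\ell(u)\le\ell(z)$ and $\ell'(z)\le\ell'(u)$. Thus $D$ is nonincreasing along arcs.

No arc leaves the set of vertices reachable from $v$, so the sum of $D$ over that set is nonnegative. Hence $D(v)\ge0$. No arc enters the set $S$ of vertices from which $v$ is reachable, so $|S|D(v)\le\sum_SD\le\sum_S(\beta'-\beta)$. If $D(v)>0$, the connected set $S$ meets $U$, and so $|S|\ge1+\mathrm{dist}(v,U)$.
\end{proof}

The bound \eqref{eq:ub} is trivial for $t\le0$, so let $t>0$. In Steps 1--3 we assume that $\nu$ is finite. Then $G=G_K$ is a sparse Erd\H os--R\'enyi graph with i.i.d.\ weights; label its vertices by $[K]$. For a subgraph $H$, let $X_v(s;H)\in[0,s]$ be the least baseload at $v$ that makes the load of $v$ in $H$ at least $s$. It is nondecreasing in $s$.

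Let $\eta=(\log K)^{-1/4}$. By the pigeonhole principle, there is $t_K\in[t,t+\sqrt\eta]$ such that $X_v(H)=X_v(t_K;H)$ and $X_v^-(H)=X_v(t_K-\eta;H)$ satisfy
\begin{equation}\label{eq:pigeon}
\E[X_v(H)-X_v^-(H)]\to0\qquad\text{for }H=G-1\text{ and }H=G-\{1,2\}.
\end{equation}

\paragraph{Step 1: Restoring a vertex.}
Let $H$ be one of these two graphs, and fix $v\in H$. Let $H^+$ be obtained by restoring one deleted vertex $o$, whose neighbors in $H$ are $u_1,\dots,u_k$, with weights $w_1,\dots,w_k$. We claim that
\begin{equation}\label{eq:cavity}
X_v(H^+)=X_v(H)+o_P(1),\qquad X_o(H^+)=\hat X_o(H)+o_P(1),
\end{equation}
where $\hat X_o(H)=\big(t_K-\sum_i(w_i-X_{u_i}(H))_+\big)_+$.

A ball of radius $\eta^{-2}=\sqrt{\log K}$ in $H$ has expected size $o(K)$. So w.h.p.\ $3k<1/\eta$, and $v,u_1,\dots,u_k$ are at mutual distance at least $\eta^{-2}$ in $H$. Assume this. A balanced allocation on $H^+$ restricts to one on $H$ with extra baseloads $y_i=\theta_{u_io}$. By Lemma~\ref{lem:pert}, these raise the load of $v$ by at most $\eta$. Hence $X_v^-(H)\le X_v(H^+)\le X_v(H)$, which gives the first claim.

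Now put a baseload $x\ge0$ at $o$ only. The baseloads $y_j$, $j\ne i$, raise the load of $u_i$ by at most $\eta$. Therefore
\begin{equation}\label{eq:share}
\ell(u_i)<t_K\ \Rightarrow\ y_i\le X_{u_i}(H),\qquad\ell(u_i)\ge t_K\ \Rightarrow\ y_i\ge X^-_{u_i}(H).
\end{equation}
The first implication uses only monotonicity, so it always holds. Recall that $\ell(o)=x+\sum_i(w_i-y_i)$.

If $\ell(o)<t_K$, then each $i$ has $y_i=0$ or $\ell(u_i)<t_K$. So $y_i\le X_{u_i}(H)$ for all $i$, and $x<\hat X_o(H)$. If $\ell(o)\ge t_K$, then each $i$ has $y_i=w_i$ or $\ell(u_i)\ge t_K$. So $x\ge t_K-\sum_i(w_i-X^-_{u_i}(H))_+$. Together these give
\[
0\le\hat X_o(H)-X_o(H^+)\le\sum_i\big(X_{u_i}(H)-X^-_{u_i}(H)\big).
\]
The edges at $o$ are independent of $H$, so the right side has mean $o(1)$ by \eqref{eq:pigeon}. This proves \eqref{eq:cavity}.

\paragraph{Step 2: The empirical law is nearly a fixed point.}
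Let $\mu_K$ be the empirical law of the $X_v(G)$. Let $\mu_K'$ be that of the $X_v(H)$, for $H=G-\{1,2\}$. Apply \eqref{eq:cavity} twice. The Wasserstein distance between $\mu_K$ and $\mu_K'$ is $o_P(1)$, and $X_o(G)=\hat X_o(H)+o_P(1)$ for $o=1,2$. Given $H$, the variables $\hat X_1(H)$ and $\hat X_2(H)$ are independent. By Poisson approximation, their conditional law is within $o(1)$ of $T_t\mu_K'$. So for Lipschitz $\varphi$, exchangeability and continuity of $T_t$ give
\[
\E\big(\mu_K\varphi-(T_t\mu_K)\varphi\big)^2=\E\prod_{o=1,2}\big(\varphi(X_o(G))-(T_t\mu_K)\varphi\big)+o(1)=o(1).
\]
Every limit in distribution of the random measures $\mu_K$ is thus almost surely a solution of \eqref{eq:rde}. Since $B$ is a continuous function of the law, $\limsup\E B(\mu_K)\le\phi(t)$.

\paragraph{Step 3: Evaluating the maximum.}
Take a balanced allocation on $G$ without baseloads, and let $R=R_{t_K}$. For an edge $uv$, put $x_{uv}=X_u(G-v)$ and $\chi_{uv}=\chi_{w_{uv}}(x_{uv},x_{vu})$.

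If $uv\in\partial R$, each endpoint lies in $R$ or receives none of the weight. By \eqref{eq:share}, $x_{uv}+x_{vu}\ge w_{uv}$. Then \eqref{eq:chi} gives
\[
w_{uv}=(w_{uv}-x_{uv})_++(w_{uv}-x_{vu})_++\chi_{uv}.
\]
If $uv\notin\partial R$, then \eqref{eq:chi} gives $\chi_{uv}\le(x_{uv}-\theta_{uv})_++(x_{vu}-\theta_{vu})_+$. For fixed $v$, the sum of $(x_{uv}-\theta_{uv})_+$ over its neighbors $u\notin R$ is $o_P(1)$, by \eqref{eq:share} and \eqref{eq:pigeon}. This sum is at most $t_K\deg(v)$, so its mean is $o(1)$. Hence $\E\sum_{uv\notin\partial R}\chi_{uv}=o(K)$. Now
\[
M_{t_K}=t_K|R|-w(\partial R)\le\sum_{v\in R}\Big(t_K-\sum_{u\sim v}(w_{uv}-x_{uv})_+\Big)-\sum_{uv\in\partial R}\chi_{uv},
\]
and the first sum is at most $\sum_v\hat X_v(G-v)$. The weight $w_{12}$ is independent of the pair $(X_1(G-2),X_2(G-1))$. Therefore
\[
\frac{\E M_{t_K}}K\le\E\hat X_1(G-1)-\frac12\int\E\chi_w\big(X_1(G-2),X_2(G-1)\big)\,\nu(dw)+o(1)=\E B(\mu_K)+o(1),
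\]
where the last step uses \eqref{eq:cavity} and exchangeability. As $M_t\le M_{t_K}$, Step 2 gives \eqref{eq:ub}.

\paragraph{Step 4: Infinite intensity.}
Let $\nu_\eps$ be the restriction of $\nu$ to $(\eps,3]$. Deleting the edges of weight at most $\eps$ can only increase $M_t$. So $\limsup\E M_t/K$ is at most the value of some solution $X^\eps$ of \eqref{eq:rde} for $\nu_\eps$. Replacing $\nu$ by $\nu_\eps$ changes $g$ uniformly, and the sum in \eqref{eq:rde} in mean, by at most $\int_{w\le\eps}w\,d\nu$. Hence any weak limit point of $X^\eps$ as $\eps\to0$ solves \eqref{eq:rde} for $\nu$, and the values converge to its value. This proves \eqref{eq:ub}. \qed

\section{Proofs of Corollaries~\ref{cor:bern} and~\ref{cor:gauss}}\label{app:cor}

\paragraph{Bernoulli case}
Pass to a subsequence on which $(\Lambda^{-1}\log\frac pq)\wedge3\to w$, and on which $Kp$ and $KD(P\|Q)/\Lambda$ converge in $[0,\infty]$.

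If $w=0$, then for each $u$ we have $d_n(u)=KD(P\|Q)/\Lambda$ for large $n$. So the profile is infinite or has $\nu=0$, and the threshold is $2$. In this case the divergence condition implies $Kp\to\infty$, since $D(P\|Q)\le p\log\frac pq$.

If $w>0$, use $0\le(1-p)\log\frac{1-q}{1-p}\le p$ to get $d_n(u)=Kp\,(w\wedge u+o(1))$. If $Kp\to\infty$, the profile is infinite, and $KD(P\|Q)/\Lambda\ge d_n(3)\to\infty$. If $Kp\to\lambda<\infty$, the profile is $(0,\lambda\delta_w)$, and weak recovery is impossible because $b^*\ge1$. This proves (a).

For (b), the empirical load distribution of the unweighted graph converges weakly to the law of $\ell_\lambda$ \cite[Theorem~1]{AS16}. By \eqref{eq:dual}, $\phi(t)=\E(t-w\ell_\lambda)_+$. The maximizers of $\Gamma(r)=r-J(r)$ are the subgradients of $\phi$ at $1$. They form the interval $[\Prob\{w\ell_\lambda<1\},\Prob\{w\ell_\lambda\le1\}]$, and Theorem~\ref{thm:partial} applies.

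\paragraph{Gaussian case with rare links}
Under $P$, the Gaussian part of $L/\Lambda$ has mean $(b+o(1))/K$ and second moment $o(1/K)$. The Bernoulli part equals $w$ with probability $\lambda/K$, and is $O(1/(K\Lambda))$ otherwise. So $d_n(u)\to b+\lambda(w\wedge u)$. For $w\ge2$, \eqref{eq:example} shows that $\Gamma$ is strictly convex on $[0,e^{-\lambda}]$ and is less than $\Gamma(e^{-\lambda})$ on $(e^{-\lambda},1]$. Comparing $\Gamma(0)$ with $\Gamma(e^{-\lambda})$ proves Corollary~\ref{cor:gauss}.

With several independent Bernoulli coordinates, the same computation gives any profile with finitely supported $\nu$. A diagonal argument then gives every $(b,\nu)$.

\end{document}
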